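\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Xs}{X_\star}
\newcommand{\ys}{y_\star}
\newcommand{\Zs}{Z_\star}
\newcommand{\Xset}{\mathcal{X}_\star}
\newcommand{\Yset}{\mathcal{Y}_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist_F}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Single Potential for the Sketching Bundle Method\\ in Semidefinite Programming}
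\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of Ding and Grimmer's primal-dual convergence theorem for the bundle method in semidefinite programming. Earlier proofs count descent steps, bound each run of null steps, and then convert dual accuracy into primal accuracy. We replace these three arguments by one explicit potential, which obeys the same recursion at both kinds of step and already contains the residuals to be bounded. Under strong duality and strict complementarity, the guarantee holds at every iteration after the first $O(1/\epsilon)$, without compactness of the solution sets. The proof uses only linear algebra and the optimality condition of the proximal step.
\end{abstract}

\section{Introduction}
Given $C\in\Sym^n$, a linear map $\A\colon\Sym^n\to\RR^m$ and $b\in\RR^m$, we study the semidefinite program
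\begin{equation}\label{p}\tag{P}
\underset{X\in\Sym^n}{\text{maximize}}\quad \ip{-C}{X}\qquad\text{subject to}\quad \A X=b,\quad X\succeq0,
\end{equation}
together with its dual
\begin{equation}\label{d}\tag{D}
\underset{y\in\RR^m}{\text{minimize}}\quad \ip{-b}{y}\qquad\text{subject to}\quad Z(y):=C-\A^*y\succeq0 .
\end{equation}
Their solution sets are $\Xset$ and $\Yset$. Penalizing the dual constraint with a weight $\alpha>0$ leads to
\begin{equation}\label{eq:pen}
\underset{y\in\RR^m}{\text{minimize}}\quad F(y):=\ip{-b}{y}+\alpha\lambda(y),\qquad \lambda(y):=\max\{-\lambda_{\min}(Z(y)),0\}.
\end{equation}

Ding and Grimmer~\cite{DG19} run the bundle method on~\eqref{eq:pen} and average its eigenvector information into primal matrices $X_t$, of which only a sketch is stored. Their main theorem says that $\widetilde O(1/\epsilon)$ iterations give an approximately feasible and optimal pair. The proof draws quadratic growth of $F$ from Sturm's error bound~\cite{Sturm} and a rate for $F(y_t)$ from Du and Ruszczy\'nski~\cite{DR}. Three further lemmas turn that rate into residual bounds at descent steps.

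The closest later work is~\cite[Theorem 3.1]{DG23}, which keeps this plan, allows general parameters, and removes the logarithm using the analysis of D\'iaz and Grimmer~\cite{DiazG}. More elementary treatments of quadratic growth are given in~\cite{DU,LDZ}. The rate analyses of the classical bundle method, from Kiwiel~\cite{Kiwiel} through~\cite{DR,DiazG} to the recent one of Liao and Zheng~\cite{LZ26}, are nested. They bound the number of descent steps, estimate the length of each run of null steps, and sum over the runs.

\paragraph{Our Contributions.}
We prove the theorem with neither the nested count nor the conversion lemmas. Two assumptions of~\cite{DG19} are needed: (i)~\textbf{Strong duality}, that~\eqref{p} and~\eqref{d} attain a common optimal value $p_\star$, and (ii)~\textbf{Strict complementarity}, that some $(\Xs,\ys)\in\Xset\times\Yset$ has
\[
\rank(\Xs)+\rank(\Zs)=n,\qquad \Zs:=Z(\ys).
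\]
This pair stays fixed throughout.

\begin{theorem}[Primal-Dual Convergence]\label{thm:rates}
Assume (i) and (ii), and run Algorithm~\ref{alg} with any $\alpha>\tr(\Xs)$, $\rho>0$, $\beta\in(0,1)$ and $y_1\in\RR^m$. There is a constant $c>0$ such that, for every $\epsilon>0$ and every $t\ge1+c/\epsilon$,
\begin{align*}
\text{approximate primal feasibility:}&\quad \|b-\A X_t\|^2\le\epsilon,\quad X_t\succeq0,\\
\text{approximate dual feasibility:}&\quad \lambda_{\min}(C-\A^*y_t)\ge-\epsilon,\\
\text{approximate primal-dual optimality:}&\quad |\ip{b}{y_t}-\ip{C}{X_t}|\le\sqrt\epsilon .
\end{align*}
\end{theorem}

This contains \cite[Theorem 1.1]{DG19}, including its choice of parameters. The rate matches~\cite{DG23}. Unlike those statements, it covers all late iterates and does not require $\Xset$ or $\Yset$ to be compact.

The proof follows one function $\Phi(X,y)$, defined in~\eqref{eq:Phi}. A descent step lowers $\Phi$ by moving $y$, and a null step supplies a direction that lowers it by moving $X$. Either way $\Phi_{t+1}\le\Phi_t-\Phi_t^2/N$ for a constant $N$, so $\Phi_t=O(1/t)$, and the three conclusions can be read off. The growth estimate needed for this recursion is proved directly in Lemma~\ref{lem:gap}. No error bound or convergence theorem is quoted.

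For completeness we also recover \cite[Theorem 1.2]{DG19}, using the same sketching guarantee as that paper.

\begin{theorem}[Sketched Solution Convergence]\label{thm:sketch}
In the setting of Theorem~\ref{thm:rates}, let every member of $\Xset$ have rank at most $r$. There is $c'>0$ such that the reconstruction~\eqref{eq:sketch} satisfies $\EE\dist(\hat X_t,\Xset)\le\sqrt\epsilon$ for every $\epsilon>0$ and every $t\ge1+c'/\epsilon^2$.
\end{theorem}

Several ingredients are known. The primal form of the bundle step appears in~\cite{HR,DG23,LZ25}, and its link with conditional gradient steps in~\cite{Bach,Liang}. Our one-step estimates are relatives of \cite[Lemmas 2 and 3]{DR}. Sums of a primal gap and a dual gap have served as potentials for augmented Lagrangian methods with small dual steps~\cite{HL,GPL}. The growth estimate is a case of Sturm's bound, which we prove by restricting to a face, as in~\cite{Sturm,DU}, and averaging with a relative interior point, as in~\cite{Robinson}. Our contribution is the observation that the classical descent test makes~\eqref{eq:Phi} a potential for the entire run.

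\section{Defining The Bundle Method And Its Potential}
Let $\K=\{X\succeq0:\tr(X)\le\alpha\}$, and write the Lagrangian as
\[
L(X,y)=\ip{-b}{y}-\ip{X}{Z(y)}=\ip{-C}{X}+\ip{\A X-b}{y}.
\]
By the definitions of $F$ and $L$,
\begin{equation}\label{eq:slack}
F(y)-L(X,y)=\bigl(\alpha-\tr(X)\bigr)\lambda(y)+\ip{X}{Z(y)+\lambda(y)I}.
\end{equation}
For $X\in\K$ both terms on the right are nonnegative, so $L(X,\cdot)$ is an affine minorant of $F$.

The method keeps a center $y_t$, a trial point $z_t$, and two such minorants. One is the aggregate cut $L(X_t,\cdot)$, called $\bar F^t$ in~\cite{DG19}. The other is the subgradient cut $L(V_t,\cdot)$. Here $V_t=0$ if $Z(z_t)\succ0$, and otherwise $V_t=\alpha v_tv_t^*$ for a unit eigenvector $v_t$ belonging to $\lambda_{\min}(Z(z_t))$. In both cases
\begin{equation}\label{eq:cut}
V_t\in\K,\qquad L(V_t,z_t)=F(z_t).
\end{equation}
With the model $\widetilde F^t=\max\{L(X_t,\cdot),L(V_t,\cdot)\}$, the next trial point is
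\begin{equation}\label{eq:prox}
z_{t+1}=\argmin_{z}\ \widetilde F^t(z)+\frac\rho2\|z-y_t\|^2 .
\end{equation}
Optimality means that $\rho(y_t-z_{t+1})$ is a convex combination of the gradients of the active cuts. Thus for some $\theta_t\in[0,1]$ the matrix $X_{t+1}=\theta_tV_t+(1-\theta_t)X_t\in\K$ satisfies
\begin{equation}\label{eq:opt}
z_{t+1}=y_t-\tfrac1\rho(\A X_{t+1}-b),\qquad L(X_{t+1},z_{t+1})=\widetilde F^t(z_{t+1}).
\end{equation}
This is the next primal iterate. (Remark~\ref{rem:theta} gives $\theta_t$ explicitly and corrects the closed form printed in~\cite{DG19}.)

\begin{algorithm}[ht]
\caption{The aggregated bundle method of~\cite{DG19}, in matrix notation}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\A$, $b$, $C$, $y_1$, $\alpha>0$, $\rho>0$, $\beta\in(0,1)$
\STATE Let $z_1=y_1$ and $X_1=V_1$ \hfill\textit{Same Effect As $\bar F^1=-\infty$}
\FOR{$t=1,2,\dots$}
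\STATE Find $V_t$, $z_{t+1}$ and $X_{t+1}$ from \eqref{eq:cut}--\eqref{eq:opt} \hfill\textit{Proximal Step}
\STATE Let $\delta_t=F(y_t)-L(X_{t+1},z_{t+1})$ \hfill\textit{Predicted Decrease}
\STATE \textbf{if} $F(z_{t+1})\le F(y_t)-\beta\delta_t$ \textbf{then} $y_{t+1}=z_{t+1}$ \hfill\textit{Descent Step}
\STATE \textbf{else} $y_{t+1}=y_t$ \hfill\textit{Null Step}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Measuring Progress With One Function.}
Let $h(y)=F(y)-p_\star$. For $X\in\K$ and $y\in\RR^m$, define
\begin{equation}\label{eq:Phi}
G(X,y)=\bigl[F(y)-L(X,y)\bigr]+\frac{\|\A X-b\|^2}{2\rho},\qquad
\Phi(X,y)=G(X,y)+\frac{h(y)}\beta .
\end{equation}
Since $L(\Xs,\cdot)\equiv p_\star$, identity~\eqref{eq:slack} at $X=\Xs$ reads
\begin{equation}\label{eq:h}
h(y)=\bigl(\alpha-\tr(\Xs)\bigr)\lambda(y)+\ip{\Xs}{Z(y)+\lambda(y)I}\ \ge\ 0=h(\ys).
\end{equation}
Hence $\Phi$ is a sum of three nonnegative terms. Expanding the square in $G$ gives, for $X,W\in\K$,
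\begin{equation}\label{eq:expand}
\Phi(W,y)=\Phi(X,y)-\bigl[L(W,z)-L(X,z)\bigr]+\frac{\|\A(W-X)\|^2}{2\rho},
\qquad z=y-\tfrac1\rho(\A X-b).
\end{equation}
Take $(X,y)=(X_{t+1},y_t)$. By~\eqref{eq:opt}, the bracket is nonpositive for $W$ on the segment $[X_t,V_t]$. The proximal step is therefore an exact line search on $\Phi$:
\begin{equation}\label{eq:line}
\Phi(X_{t+1},y_t)\le\Phi(W,y_t)\qquad\text{for all }W\in[X_t,V_t].
\end{equation}

\paragraph{Storing The Primal Iterate As A Sketch.}
This construction matters only for Theorem~\ref{thm:sketch}. Let $\Omega\in\RR^{n\times(2r+1)}$ and $\Psi\in\RR^{(4r+3)\times n}$ be independent standard Gaussian matrices. The method needs only $\A X_t$ and $\ip{C}{X_t}$ to run, and it can update $X_t\Omega$ and $\Psi X_t$ without forming $X_t$. If $Q_t$ is the orthonormal factor in a QR factorization of $X_t\Omega$, the output is
\begin{equation}\label{eq:sketch}
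\hat X_t=Q_t\bigl[(\Psi Q_t)^\dagger\Psi X_t\bigr]_r ,
\end{equation}
where $[\cdot]_r$ is a best approximation of rank at most $r$. Numerical experiments can be found in~\cite{DG19,DG23}.

\appendix
\section{Proofs of the Convergence Theorems}
Constants in $O(\cdot)$ may depend on the problem data, on $(\Xs,\ys)$ and on the inputs of Algorithm~\ref{alg}, but never on $t$ or $\epsilon$.

\subsection{Auxiliary lemmas}
The first lemma is a standard estimate; compare \cite[(7.64)]{Rus}.

\begin{lemma}[Bounded Centers]\label{lem:bounded}
The sequence $(y_t)$ is bounded.
\end{lemma}
\begin{proof}
The center moves only at descent steps. At such a step, put $(X,y,z)=(X_{t+1},y_t,y_{t+1})$. By~\eqref{eq:opt} and $L(X,\ys)\le F(\ys)\le F(y)$,
\[
\tfrac\rho2\bigl(\|z-\ys\|^2-\|y-\ys\|^2\bigr)\le\rho\ip{y-z}{\ys-z}=L(X,\ys)-L(X,z)\le\delta_t\le\frac{h(y)-h(z)}\beta .
\]
Summing gives $\|y_t-\ys\|^2\le\|y_1-\ys\|^2+2h(y_1)/(\beta\rho)$.
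\end{proof}

Strict complementarity enters the proof of Theorem~\ref{thm:rates} only through the next lemma.

\begin{lemma}[The Gap Controls The Potential]\label{lem:gap}
There is $\kappa\ge1$ such that $\Phi(X,y_t)\le\kappa\,G(X,y_t)$ for all $X\in\K$ and all $t$.
\end{lemma}
\begin{proof}
Write $y=y_t$ and $h=h(y)$. By Lemma~\ref{lem:bounded}, $y$, $Z(y)$ and $h$ are $O(1)$. Any $S,P\succeq0$ satisfy
\begin{equation}\label{eq:prod}
\fro{SP}^2\le\op{S}\op{P}\fro{S^{1/2}P^{1/2}}^2=\op{S}\op{P}\ip{S}{P}.
\end{equation}
For $S=Z(y)+\lambda(y)I$, identity~\eqref{eq:h} gives $\lambda(y)=O(h)$ and $\ip{S}{\Xs}\le h$. Hence $\fro{Z(y)\Xs}=O(\sqrt h)$. In the same way, $h(\ys)=0$ gives $\Zs\Xs=0$.

The fixed linear system $Z(w)\Xs=0$ in the unknown $w$ is thus solvable, and its residual at $y$ is $O(\sqrt h)$. Applying the pseudoinverse to that residual yields a solution $w$ with $\|w-y\|=O(\sqrt h)$. In particular $Z(w)\succeq-O(\sqrt h)I$. The symmetric matrices $Z(w)$ and $\Zs$ vanish on the range of $\Xs$, and by strict complementarity $\Zs$ is positive definite on its orthogonal complement. So $Z(w)+s\Zs\succeq0$ for some $0\le s=O(\sqrt h)$. The point
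\[
y'=\frac{w+s\ys}{1+s}
\]
then has $Z(y')\succeq0$, $Z(y')\Xs=0$ and $\|y-y'\|\le\gamma\sqrt h$ for a constant $\gamma$. By~\eqref{eq:h}, $h(y')=0$.

Now let $X\in\K$ and $G=G(X,y)$. Since $F(y')\ge L(X,y')$,
\[
h=F(y)-F(y')\le\bigl[F(y)-L(X,y)\bigr]+\ip{\A X-b}{y-y'}\le G+\gamma\sqrt{2\rho Gh}\le(1+\gamma^2\rho)G+\frac h2 .
\]
We may therefore take $\kappa=1+2(1+\gamma^2\rho)/\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
Set $G_t=G(X_{t+1},y_t)$, $\Phi_t=\Phi(X_{t+1},y_t)$ and $\eta=\min\{\beta,1-\beta\}$. Since $\K$ is compact, we can fix $M>\Phi_1$ with $\|\A(V-X)\|^2\le2\rho M$ for all $V,X\in\K$.

\begin{lemma}[Every Step Makes Progress]\label{lem:step}
For all $t\ge1$ and $\theta\in[0,1]$,
\[
\Phi(X_{t+1},y_{t+1})\le\Phi_t\qquad\text{and}\qquad\Phi_{t+1}\le\Phi_t-\theta\eta\,G_t+\theta^2M .
\]
\end{lemma}
\begin{proof}
Put $(X,y,z)=(X_{t+1},y_t,z_{t+1})$ and $e=F(z)-L(X,z)$. The descent test says exactly that $e\le(1-\beta)\delta_t$. By~\eqref{eq:opt}, $\delta_t=G_t+\|\A X-b\|^2/(2\rho)\ge G_t\ge0$.

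At a descent step, $y_{t+1}=z$. We have $G(X,z)\le e+G_t\le(1-\beta)\delta_t+G_t$ and $h(z)/\beta\le h(y)/\beta-\delta_t$. Adding these, and using~\eqref{eq:line} at iteration $t+1$, gives both claims:
\[
\Phi_{t+1}\le\Phi(X,z)\le\Phi_t-\beta\delta_t\le\Phi_t-\eta\,G_t .
\]

At a null step, $y_{t+1}=y$, so the first claim is an equality, and $e>(1-\beta)\delta_t\ge\eta\,G_t$. For $W=X+\theta(V_{t+1}-X)$, equation~\eqref{eq:cut} gives $L(W,z)-L(X,z)=\theta e$. By~\eqref{eq:line} and~\eqref{eq:expand},
\[
\Phi_{t+1}\le\Phi(W,y)\le\Phi_t-\theta e+\theta^2M\le\Phi_t-\theta\eta\,G_t+\theta^2M. \qedhere
\]
\end{proof}

Taking $\theta=0$ shows that $\Phi_t\le\Phi_1<M$, so $\theta=\eta\Phi_t/(2\kappa M)$ lies in $[0,1]$. With this $\theta$ and the bound $G_t\ge\Phi_t/\kappa$ of Lemma~\ref{lem:gap}, we get
\[
\Phi_{t+1}\le\Phi_t-\Phi_t^2/N,\qquad N:=4\kappa^2M/\eta^2 .
\]
Thus $1/\Phi_{t+1}\ge1/\Phi_t+1/N$ whenever $\Phi_{t+1}>0$. As $\Phi_1\le N$, it follows that
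\begin{equation}\label{eq:rate}
\Phi(X_{t+1},y_{t+1})\le\Phi_t\le N/t\qquad\text{for all }t\ge1 .
\end{equation}

Let $(X,y)=(X_{t+1},y_{t+1})$. Then $X\succeq0$ because $X\in\K$, and each of the three terms of $\Phi(X,y)$ is at most $N/t$. Together with~\eqref{eq:h} and Lemma~\ref{lem:bounded}, this gives
\begin{gather*}
\|\A X-b\|^2\le\frac{2\rho N}t,\qquad \lambda(y)\le\frac{h(y)}{\alpha-\tr(\Xs)}=O(1/t),\\
\bigl|\ip{C}{X}-\ip{b}{y}\bigr|=\Bigl|\bigl[F(y)-L(X,y)\bigr]-\alpha\lambda(y)+\ip{\A X-b}{y}\Bigr|=O(1/\sqrt t).
\end{gather*}
For a large enough constant $c$, the three conclusions therefore hold at index $t+1$ whenever $t\ge c/\epsilon$. \qed

\begin{remark}[The closed form of the weight]\label{rem:theta}
The proof needs no formula for $\theta_t$, but \eqref{eq:expand} and~\eqref{eq:line} supply one. It is the projection onto $[0,1]$ of
\[
\frac{\rho\,[L(V_t,u_t)-L(X_t,u_t)]}{\|\A(V_t-X_t)\|^2},\qquad u_t=y_t-\tfrac1\rho(\A X_t-b).
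\]
If the denominator vanishes, the cuts are parallel and one keeps the higher. The formula printed in~\cite{DG19} has $z_t$ in place of $u_t$. These points agree after a null step but may differ after a descent step. We have followed the exact step~\eqref{eq:prox}, which is the one that~\cite{DG19} specifies and uses in its proofs.

Theorem~\ref{thm:rates} also holds for the printed weight, with $z_{t+1}$ given by the first equation of~\eqref{eq:opt} and $\delta_t$ as in Algorithm~\ref{alg}. Only the descent case of Lemma~\ref{lem:step} changes. There the printed weight $\theta=\theta_{t+1}$ satisfies $\theta\|d\|^2\le\rho e$ for $d=\A(V_{t+1}-X)$. With $g=\A X-b$,
\[
G_{t+1}=(1-\theta)e+\frac{\|g+\theta d\|^2}{2\rho}\le e+\frac{\|g\|^2}\rho\le(2-\beta)\delta_t ,
\]
and replacing $h/\beta$ by $2h/\beta$ in $\Phi$ restores $\Phi_{t+1}\le\Phi_t-\beta\delta_t$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sketch}}
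We use the following guarantee of Tropp et al.~\cite[Theorem 5.1]{Tropp}; see also~\cite{YUTC}. For a fixed matrix $X$, the reconstruction~\eqref{eq:sketch} satisfies
\begin{equation}\label{eq:tropp}
\EE\fro{X-\hat X}\le3\sqrt2\,\fro{X-[X]_r}.
\end{equation}
It applies to the iterates because they do not depend on $\Omega$ or $\Psi$.

Let $(X,y)=(X_{t+1},y_{t+1})$. By~\eqref{eq:slack}, \eqref{eq:rate} and Lemma~\ref{lem:bounded},
\[
\ip{X}{\Zs}=F(\ys)-L(X,\ys)\le\bigl[F(y)-L(X,y)\bigr]+\ip{\A X-b}{y-\ys}=O(t^{-1/2}),
\]
so~\eqref{eq:prod} gives $\fro{X\Zs}=O(t^{-1/4})$.

We now repeat the construction of Lemma~\ref{lem:gap} on the primal side. The linear system $\A W=b$, $W\Zs=0$ in $W\in\Sym^n$ is solved by $\Xs$, so it has a solution $W$ with $\fro{W-X}=O(t^{-1/4})$. This $W$ satisfies $W\succeq-O(t^{-1/4})I$ and vanishes on the range of $\Zs$, on whose orthogonal complement $\Xs$ is positive definite. Hence $X'=(W+s\Xs)/(1+s)\succeq0$ for some $0\le s=O(t^{-1/4})$, and $\fro{X-X'}=O(t^{-1/4})$.

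Since $\A X'=b$ and $\ip{X'}{\Zs}=0$, we have $X'\in\Xset$, and so $\rank(X')\le r$. Therefore $\fro{X-[X]_r}\le\fro{X-X'}$, and~\eqref{eq:tropp} yields
\[
\EE\dist(\hat X_{t+1},\Xset)\le(1+3\sqrt2)\fro{X-X'}=O(t^{-1/4}).
\]
For a large enough constant $c'$, this is at most $\sqrt\epsilon$ whenever $t\ge c'/\epsilon^2$. \qed

\end{document}
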